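# A Short Proof of Strategy-Robust Learning for Separable Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who are judged by a published classifier can change their attributes in order to pass it. Hardt, Megiddo, Papadimitriou and Wootters proved that if the cost of such changes is *separable*, then a classifier that is nearly optimal under gaming can be learned efficiently, from one sample that serves all targets in a concept class at once.

We give a simpler proof of their theorem. The original controls the target and the decision threshold separately, using the contraction principle and a Chernoff and union bound. We replace all of this by a second-moment calculation on the sorted sample. The only result we cite in the proof is the textbook Rademacher generalization bound, which the original also uses. The argument gives better constants, removes a logarithmic factor, and covers cost functions that the original proof sets aside.

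## 1 Introduction

A lender who announces that it favors applicants with large bank balances should expect some applicants to borrow money for the day of the application. It can answer by raising the bar. How far to raise it depends on what such borrowing costs and on who repays loans, and the second of these has to be learned from data.

Hardt, Megiddo, Papadimitriou and Wootters [HMPW16] formalized this problem as *strategic classification*. Their main theorem says that, for separable costs, the bar that works best on the sample is nearly as good as any classifier whatsoever. Our goal is to prove this with as little machinery as possible.

**Informal description of the proof.** Under a separable cost, the individuals can be ranked so that every classifier, after gaming, accepts an initial segment of the ranking. The accuracy on a sorted sample is then a partial sum of the labels, up to normalization. To prove generalization, we multiply the labels by random signs and compare the best partial sum with the best complete sum. Each new sample point increases the mean square of the gap between them by at most $1$. After $m$ points the expected gap is therefore at most $\sqrt m$, whatever the concept class.

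### 1.1 The model

The definitions are those of [HMPW16]. Fix a population $X$, a distribution $\mathcal D$ on $X$, a cost function $c:X\times X\to\mathbb R_+$ and a target $h:X\to\{-1,1\}$. One player, Jury, publishes a classifier $f:X\to\{-1,1\}$. The other, Contestant, receives $x\sim\mathcal D$ and presents
$$\Delta(x)\in\operatorname*{argmax}_{y\in X}\ \bigl(f(y)-c(x,y)\bigr).$$

**Definition 1.1 (Strategic maximum).** Jury's payoff from $f$ is $\Pr_{x\sim\mathcal D}[h(x)=f(\Delta(x))]$. Its supremum over all $f$ is denoted $\mathrm{OPT}_h(\mathcal D,c)$.

Acceptance is worth $2$ to Contestant. If he is indifferent between paying $2$ for acceptance and being rejected for free, he takes the rejection. When $c(x,x)=0$, this is the rule of [HMPW16] that an indifferent Contestant stays put. Their proof excludes such ties altogether, by assuming that $c$ never equals $2$.

If the maximum defining $\Delta(x)$ is not attained, we count $x$ as accepted exactly when $f(y)=1$ for some $y$ with $c(x,y)<2$. Admitting such $f$ can only increase $\mathrm{OPT}$. As usual, concept classes are nonempty, and targets and suprema over them are assumed measurable.

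### 1.2 Strategy-robust learning

Jury knows $c$, but sees $h$ and $\mathcal D$ only through examples.

**Definition 1.2 (Uniform strategy-robust learning).** An algorithm is a *uniform strategy-robust learning algorithm* for a concept class $\mathcal H$ and a class of costs if the following holds for every cost $c$ in the class, every $\mathcal D$ and all $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$ over its i.i.d. sample $x_1,\dots,x_m\sim\mathcal D$, simultaneously for all $h\in\mathcal H$, its output $f$ on the examples $(x_i,h(x_i))$ satisfies
$$\Pr_{x\sim\mathcal D}[h(x)=f(\Delta(x))]\ \ge\ \mathrm{OPT}_h(\mathcal D,c)-\varepsilon.\tag{1}$$

The *non-uniform* version asks for (1) for one arbitrary target, fixed before the sample is drawn.

### 1.3 Our contributions

We give a new proof of the following result.

**Theorem 1.3 (Informal; [HMPW16]).** *For separable costs, every statistically learnable concept class has an efficient uniform strategy-robust learning algorithm.*

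We prove the formal version, Theorem 2.3 of [HMPW16], with its distribution-dependent bound and under a weaker condition on the sample size.

The reduction to thresholds and the algorithm are due to [HMPW16]. We reprove the reduction in a few lines. The simplification lies in the statistical step, where the original proof bounds the Rademacher complexity of products of a target and a threshold. It does so in three stages:

- It rewrites the product as a Lipschitz function of a sum.
- It separates the two factors with the contraction principle [LT91].
- It handles the thresholds with a Chernoff bound, a union bound and an integration of the tail.

Claim 2.8 below replaces all three by the inequality $\mathbb E D_k^2\le\mathbb E D_{k-1}^2+1$, which comes from expanding a square.

We also drop the assumption that $c$ never equals $2$, which fails for nonzero linear costs on $\mathbb R^n$. This requires a small correction to the algorithm, which changes nothing when the assumption holds (Remark 2.5). We do not revisit the results of [HMPW16] on non-separable costs.

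### 1.4 Related work

The only earlier proof of the uniform theorem that we know is the original one. The closest later work is by Sundaram, Vullikanti, Xu and Yao [SVXY21]. They show that separable costs have strategic VC dimension at most $2$, and recover the non-uniform theorem from VC theory. Zhang and Conitzer [ZC21] obtain bounds that are independent of the hypothesis class when manipulations are transitive. Diana, Sharifi-Malvajerdi and Vakilian [DSV24] extend the threshold argument to several groups. These works fix the joint distribution of examples and labels, so they do not address a guarantee that holds for all targets at once.

The calculation in Claim 2.8 is borrowed from the theory of random walks. The gap between a walk and its running maximum obeys Lindley's recursion [Lin52], and squaring that recursion is a device of Kingman [Kin62]. For martingales, the resulting bound on the expected maximum is an inequality of Dubins and Schwarz [DS88]. Lévy's maximal inequality (see [LT91]) also compares partial sums with complete sums, at the price of a factor of $2$. What we add is the observation that the gap calculation survives a maximum over the concept class, and that this suffices for the theorem.

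## 2 Separable cost functions

**Definition 2.1.** A cost function is *separable* if
$$c(x,y)=\max\{0,\,c_2(y)-c_1(x)\}$$
for some $c_1,c_2:X\to\mathbb R$ with $c_1(X)\subseteq c_2(X)$.

The inclusion guarantees that every $x$ has a move of cost $0$.

**Definition 2.2.** The *Rademacher complexity* of a class $\mathcal G$ of real functions on $X$ is
$$R_m(\mathcal G)=\mathbb E\ \sup_{g\in\mathcal G}\frac1m\sum_{i=1}^m\sigma_i\,g(x_i),$$
where the points $x_i\sim\mathcal D$ and the uniform signs $\sigma_i\in\{-1,1\}$ are all independent.

We use the standard generalization bound.¹ If the functions in $\mathcal G$ take values in $[-1,1]$, then with probability at least $1-\delta$,
$$\sup_{g\in\mathcal G}\ \Bigl|\frac1m\sum_{i=1}^m g(x_i)-\mathbb E_{x\sim\mathcal D}\,g(x)\Bigr|\ \le\ 2R_m(\mathcal G)+\sqrt{\frac{2\ln(2/\delta)}{m}}.\tag{2}$$

¹ This is [MRT18, Theorem 3.3], applied with failure probability $\delta/2$ to each of the $[0,1]$-valued classes $(1+\mathcal G)/2$ and $(1-\mathcal G)/2$. Both have complexity $R_m(\mathcal G)/2$.

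**Theorem 2.3.** *Let $c$ be separable, let $\mathcal H$ be a concept class and let $\mathcal D$ be a distribution. Suppose that Algorithm 1 below is run on $m$ samples, where*
$$4R_m(\mathcal H)+\frac4{\sqrt m}+\sqrt{\frac{8\ln(2/\delta)}{m}}\ \le\ \varepsilon.\tag{3}$$
*Then with probability at least $1-\delta$, inequality (1) holds for all $h\in\mathcal H$.*

The hypothesis of [HMPW16, Theorem 2.3], multiplied by $8$, reads
$$8R_m(\mathcal H)+16\sqrt{\frac{\ln(m+1)}m}+\sqrt{\frac{8\ln(2/\delta)}{m}}\ \le\ \varepsilon.$$
This implies (3) term by term, since $R_m(\mathcal H)\ge0$ and $16\sqrt{\ln2}>4$. Theorem 1.3 follows as it does there: a class of VC dimension $d\ge1$ has $R_m(\mathcal H)\le\sqrt{2d\ln(em/d)/m}$ for $m\ge d$ [MRT18, Chapter 3], so $\mathrm{poly}(d,1/\varepsilon,\log(1/\delta))$ samples suffice.

Since $R_m(\{h\})=0$, we also obtain the non-uniform guarantee.

**Corollary 2.4.** *Fix a separable cost, any target and any distribution. If $m\ge(32+16\ln(2/\delta))/\varepsilon^2$, then Algorithm 1 satisfies (1) with probability at least $1-\delta$.*

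We describe the algorithm before giving the proof. For $s\in[-\infty,\infty]$, let $c_2[s]$ be the classifier that accepts $y$ exactly when $c_2(y)\ge s$, and let
$$\Gamma_s=\{x\in X:\ c_1(x)>s-2\}.$$
Think of $s$ as a bar, and of $\Gamma_s$ as the individuals who find it worthwhile to reach it. For each sample point, the algorithm considers a most selective bar which that point would still reach. It then keeps the best of these bars.

> **Algorithm 1** (after [HMPW16])
>
> **Inputs:** Examples $(x_1,h(x_1)),\dots,(x_m,h(x_m))$, and the functions $c_1,c_2$.
>
> 1. For $i=1,\dots,m$, let $t_i=c_1(x_i)$. Choose $s_i\in c_2(X)\cap[t_i,t_i+2)$ so that $\Gamma_{s_i}$ contains as few sample points as possible. Set $s_{m+1}=\infty$.
> 2. For each $i$, compute the fraction $\widehat{\mathrm{err}}(s_i)$ of examples that are mislabeled by predicting $1$ on $\Gamma_{s_i}$ and $-1$ elsewhere.
> 3. Let $s^*$ minimize $\widehat{\mathrm{err}}$ among $s_1,\dots,s_{m+1}$.
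>
> **Return:** $f^*=c_2[s^*]$.

The set in Step 1 contains $t_i$, so a choice always exists. If the set has a largest element, that element is a valid choice. Contestant always has a best response to $f^*$, namely a free move or a move to a point with $c_2(y)=s^*$.

**Remark 2.5 (Relation to the original algorithm).** In [HMPW16], $s_i$ is the maximum of $c_2(X)\cap[t_i,t_i+2]$, and $\widehat{\mathrm{err}}$ is computed with the test $t_j\ge s_i-2$. Under their assumption that $c$ never equals $2$, no value of $c_2$ equals any $t_j+2$, so strict and weak inequalities agree. Every run of their algorithm is then a run of Algorithm 1, and Theorem 2.3 applies to it unchanged.

Without the assumption, a correction is necessary. Take $X=\{0,2\}$, $c_1(x)=c_2(x)=x$ and $h\equiv1$, with $\mathcal D$ concentrated at $0$. The original algorithm sets the bar at $2$. Contestant is indifferent and stays at $0$, so Jury's payoff is $0$, although $\mathrm{OPT}=1$.

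**Remark 2.6 (Input and running time).** As in [HMPW16], we assume access to $c_1$ and to the sets $c_2(X)\cap[t_i,t_i+2]$. To carry out Step 1, ask for each $j$ for an element of $c_2(X)\cap[t_i,t_i+2)$ that is at least $t_j+2$, if one exists. These are the bars that exclude $x_j$. Let $s_i$ be the largest answer, or $t_i$ if there is none. The whole algorithm takes $O(m^2)$ queries and arithmetic operations, and it never consults $\mathcal H$.

**Proof of Theorem 2.3.** For any classifier $f$, let $\Gamma(f)$ be the set of $x$ that are accepted after gaming. If some $y$ has $f(y)=1$ and $c(x,y)<2$, then moving to $y$ pays more than $-1$ and beats every rejected point, so $x\in\Gamma(f)$. Otherwise no move pays more than $-1$, and Contestant takes a free rejection. Hence
$$\Gamma(f)=\bigcup_{y:\,f(y)=1}\Gamma_{c_2(y)}=\Gamma_s,\qquad\text{where } s=\inf\{c_2(y):f(y)=1\}\tag{4}$$
and $\inf\emptyset=\infty$. In particular, $\Gamma(f^*)=\Gamma_{s^*}$.

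The rule that predicts $1$ exactly on a set $A$ is correct at $x$ with indicator $\mathbf 1\{h(x)=-1\}+h(x)\mathbf 1_A(x)$. Only the second term depends on $A$, so we define
$$U_h(A)=\mathbb E_{x\sim\mathcal D}\,[h(x)\mathbf 1_A(x)],\qquad \widehat U_h(A)=\frac1m\sum_{i=1}^m h(x_i)\mathbf 1_A(x_i).$$
Then Jury's payoff from $f$ is $\Pr[h(x)=-1]+U_h(\Gamma(f))$, and Step 3 maximizes $\widehat U_h(\Gamma_{s_i})$ over $i$.

**Claim 2.7.** *For every classifier $f$, we have $\widehat U_h(\Gamma(f^*))\ge\widehat U_h(\Gamma(f))$.*

*Proof.* It suffices to find $i$ such that $\Gamma_{s_i}$ and $\Gamma(f)$ contain the same sample points. If $\Gamma(f)$ contains none, take $i=m+1$. Otherwise, take $x_i\in\Gamma(f)$ with $t_i$ least. Since $t_i>s_i-2$, every sample point in $\Gamma(f)$ lies in $\Gamma_{s_i}$.

Conversely, by (4) some $y$ has $f(y)=1$ and $c_2(y)<t_i+2$. The bar $s=\max\{t_i,c_2(y)\}$ was available in Step 1, and $\Gamma_s\subseteq\Gamma(f)$. So $\Gamma_{s_i}$ contains no more sample points than $\Gamma(f)$ does. ∎

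**Claim 2.8.** *The class $\mathcal G=\{h\cdot\mathbf 1_{\Gamma_s}:\ h\in\mathcal H,\ s\in[-\infty,\infty]\}$ satisfies*
$$R_m(\mathcal G)\le R_m(\mathcal H)+\frac1{\sqrt m}.$$

*Proof.* Fix the sample. As the signs are i.i.d., we may number it so that $t_1\ge\dots\ge t_m$. Each $\Gamma_s$ then meets the sample in an initial segment. For $0\le k\le m$, put
$$W_k=\max_{h\in\mathcal H}\sum_{i=1}^k\sigma_ih(x_i),\qquad D_k=\max_{0\le j\le k}W_j-W_k.$$
The maxima exist because the sums take finitely many values. We have $W_0=D_0=0$, and
$$\sup_{g\in\mathcal G}\sum_{i=1}^m\sigma_ig(x_i)\ \le\ \max_{0\le k\le m}W_k\ =\ W_m+D_m.\tag{5}$$

For $k\ge1$, choose $h_k\in\mathcal H$ attaining $W_{k-1}$, as a function of $\sigma_1,\dots,\sigma_{k-1}$ only. Keeping $h_k$ for one more step shows that $W_k\ge W_{k-1}+\sigma_kh_k(x_k)$. Therefore
$$D_k=\max\{0,\ D_{k-1}+W_{k-1}-W_k\}\ \le\ |D_{k-1}-\sigma_kh_k(x_k)|.$$
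Square this and average over the signs. The cross term vanishes, because $\sigma_k$ is independent of the pair $(D_{k-1},h_k)$. This leaves
$$\mathbb E_\sigma D_k^2\le\mathbb E_\sigma D_{k-1}^2+1.$$
Thus $\mathbb E_\sigma D_m\le(\mathbb E_\sigma D_m^2)^{1/2}\le\sqrt m$. Now average (5) over the signs and the sample, and use $\mathbb E\,W_m=mR_m(\mathcal H)$. ∎

By Claim 2.8 and (3), the right side of (2) is at most $\varepsilon/2$ for this class $\mathcal G$. By (4), every $\Gamma(f)$ is one of the sets $\Gamma_s$. So with probability at least $1-\delta$, we have $|\widehat U_h(\Gamma(f))-U_h(\Gamma(f))|\le\varepsilon/2$ for all $h\in\mathcal H$ and all classifiers $f$ at once.

On this event, let $h\in\mathcal H$ and let $f^*$ be the output on the labels of $h$. For every $f$, Claim 2.7 gives
$$U_h(\Gamma(f^*))\ \ge\ \widehat U_h(\Gamma(f^*))-\frac\varepsilon2\ \ge\ \widehat U_h(\Gamma(f))-\frac\varepsilon2\ \ge\ U_h(\Gamma(f))-\varepsilon.$$
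Adding $\Pr[h(x)=-1]$ to both sides and taking the supremum over $f$ proves (1). ∎
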